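# Who Gets What in Lorenz-Optimal Solutions of Multiobjective Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Perny, Weng, Goldsmith and Hanna gave an approximation scheme for the Lorenz-optimal randomized policies of a discounted Markov Decision Process with a fixed number $n$ of agents. Their guarantee concerns sorted reward vectors, so it does not say which agent receives which reward. We determine how far it can be strengthened. We ask for a list of Lorenz-optimal randomized policies that matches every other one up to a factor $\alpha$, agent by agent. For positive rewards, the polynomial-time threshold is $n-1$: the factor $n-1+\varepsilon$ is achievable, even when $n$ is part of the input, and every constant below $n-1$ is NP-hard for each fixed $n\ge3$. We also prove that Lorenz-optimal randomized policies induce at most $n!/2$ strict rankings of the agents, and that instances of size polynomial in $n$ attain this bound.

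## 1 INTRODUCTION

When a plan affects several agents, each policy yields a vector of expected rewards, and the planner must choose among such vectors. Multiobjective Markov Decision Processes (MOMDPs) model this choice. For a fixed number of objectives, their Pareto set can be approximated in polynomial time [3, 12].

Many Pareto-optimal vectors are plainly unfair. Perny et al. [13] therefore turned to Lorenz dominance, which also favors transfers from richer to poorer agents. For randomized policies and fixed $n$, they compute in polynomial time a list that contains, for each Lorenz-optimal vector, a vector that Lorenz-dominates it up to a factor $1+\varepsilon$.

This guarantee is anonymous, because vectors are sorted before they are compared. The same is true of later work on small portfolios for symmetric norms [5] and for $p$-mean welfare in MOMDPs [7]. The agents, however, care about their own rewards. An agent who is shown the list may ask whether some omitted Lorenz-optimal policy would serve her much better. Work on the location of the unsorted vectors includes a box construction for two objectives [16] and a count of the coordinate orders of optimal solutions over covering polyhedra [5]. We know of no earlier tight answer to the agent's question.

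We call a list of Lorenz-optimal vectors an *agentwise $\alpha$-covering* if every Lorenz-optimal vector is componentwise at most $\alpha$ times some member of the list. Two bounds follow from classical results. The policy of maximum Nash welfare achieves $\alpha=n$ on its own, and for fixed $n$ there exist lists of polynomial size with $\alpha=1+\varepsilon$. One might expect the methods of [13] to find such lists. For randomized policies and positive rewards, we prove the following.

- An agentwise $(n-1+\varepsilon)$-covering can be computed in time polynomial in the input size and $1/\varepsilon$ (Theorem 1). For two agents, this is a fully polynomial approximation scheme.
- For every fixed $n\ge3$ and every fixed discount factor, no constant below $n-1$ is achievable in polynomial time unless P = NP (Theorem 2).
- The largest possible number of strict rankings of the agents among Lorenz-optimal vectors is exactly $n!/2$. It is attained by instances of polynomial size in which a single policy meets the guarantee of [13] (Theorem 3).

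Section 2 sets out the model and relates Lorenz optimality to weighted sums. Section 3 gives the algorithm and Section 4 the matching lower bound. Section 5 counts rankings.

## 2 BACKGROUND

### 2.1 MULTIOBJECTIVE MDPS

An MOMDP has finitely many states and actions, transition probabilities, rewards $r(s,a)\in\mathbb R^n$ with $n\ge2$, a discount factor $\gamma\in(0,1)$ and an initial distribution. All data are rational. The *value vector* of a policy is its expected discounted total reward.

Throughout, $X$ denotes the set of value vectors of stationary randomized policies. It is a polytope, the linear image of the polytope of occupation measures, and a policy can be recovered from its occupation measure [13, 14].

For $w\in\mathbb R^n$, let $V_w$ be the optimal value function for the scalar reward $w\cdot r$. A policy maximizes $w\cdot x$ over $X$ exactly when, in each state that it reaches with positive probability, it uses only actions that are optimal for $w\cdot r$ [14]. We write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector.

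### 2.2 LORENZ OPTIMALITY AND WEIGHTS

**Definition 1** *Let $L_k(x)$ be the sum of the $k$ smallest components of $x\in\mathbb R^n$. A vector $y$* L-dominates *$x$ if $L_k(y)\ge L_k(x)$ for all $k$, with at least one strict inequality. A vector of $X$ is* L-optimal *if no vector of $X$ L-dominates it. The L-optimal vectors form the* Lorenz set *$\mathrm{LND}(X)$.*

We use the following standard facts [9].

- Each $L_k$ is concave, and $L_k(x)\le\frac kn L_n(x)$.
- Raising a component gives an L-dominating vector. So does moving a positive amount smaller than $x_j-x_i$ from agent $j$ to agent $i$.
- If $y$ L-dominates $x$, then $\sum_i\varphi(y_i)\ge\sum_i\varphi(x_i)$ for every concave nondecreasing $\varphi$.

The function $\Lambda=\sum_kL_k$ increases strictly with L-dominance, and we use it to break ties. Adding one constant to all reward components, or multiplying them by one positive constant, preserves L-dominance between policies.

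The first two propositions are versions of the known link between L-optimality and ordered weights [8]. We prove them in the form needed here.

**Proposition 1** *Every $x\in\mathrm{LND}(X)$ maximizes $w\cdot y$ over $y\in X$ for some $w$ with positive components such that $x_i<x_j$ implies $w_i>w_j$.*

*Proof:* Let $D$ be the convex hull of the vectors $e_i$ and of the vectors $e_i-e_j$ with $x_i<x_j$. For all small $s>0$, the vector $x+sd$ L-dominates $x$ when $d$ is one of these generators. By concavity of the $L_k$, the same holds for all $d\in D$.

Hence the compact set $D$ is disjoint from the cone generated by $X-x$. This cone is closed because $X$ is a polytope. Separation gives a $w$ that is nonpositive on the cone and positive on $D$. □

**Proposition 2** *Let $w=\mathbf 1-te_\tau$ with $0<t<1$. Suppose that $x_\tau=\max_ix_i$ for every maximizer $x$ of $w\cdot x$ over $X$. Then one of these maximizers is L-optimal.*

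*Proof:* Put
$$f(y)=(1-t)L_n(y)+tL_{n-1}(y)=\sum_iy_i-t\max_iy_i .$$
Then $f(y)\le w\cdot y$, with equality on the set $F$ of maximizers. Let $x$ maximize $\Lambda$ over $F$. If $y\in X$ L-dominates $x$, then $w\cdot y\ge f(y)\ge f(x)=w\cdot x$. So $y\in F$ and $\Lambda(y)>\Lambda(x)$, a contradiction. □

The next proposition is what allows the factor $n$ to be lowered to $n-1$.

**Proposition 3** *For every $x\in\mathrm{LND}(X)$ and every agent $i$, there is an index $k$ such that no $y\in\mathrm{LND}(X)$ satisfies both $L_k(y)\ge L_k(x)$ and $y_j>x_j$ for all $j\ne i$.*

*Proof:* Take $w$ from Proposition 1. If all its components are equal, then $x$ has equal components and maximum total. In that case $x$ is the only L-optimal vector, and any $k$ works.

Otherwise let $B=\{j:w_j\ge w_i\}$ and $k=|B|$. No agent outside $B$ is poorer in $x$ than an agent in $B$, so $\sum_{j\in B}x_j=L_k(x)$. Suppose that $y$ satisfies both conditions, and put $d=y-x$. Then $\sum_{j\in B}d_j\ge L_k(y)-L_k(x)\ge0$, and
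$$w\cdot d=w_i\sum_{j\in B}d_j+\sum_{j\in B\setminus\{i\}}(w_j-w_i)d_j+\sum_{j\notin B}w_jd_j .$$
All three terms are nonnegative. One of the last two is positive, since some $w_j$ differs from $w_i$. This contradicts the choice of $w$. □

## 3 AGENTWISE APPROXIMATION OF THE LORENZ SET

### 3.1 AGENTWISE COVERINGS

In this section rewards are positive. After scaling, $X\subseteq[1,K]^n$, where $\log K$ is polynomial in the input size.

Following [13], a set $Y\subseteq X$ is an *$\varepsilon$-covering* of the Lorenz set if each $x\in\mathrm{LND}(X)$ has a $y\in Y$ with $L_k(x)\le(1+\varepsilon)L_k(y)$ for all $k$.

**Definition 2** *A set $Y\subseteq\mathrm{LND}(X)$ is an* agentwise $\alpha$-covering *if each $x\in\mathrm{LND}(X)$ has a $y\in Y$ with $x_i\le\alpha y_i$ for all agents $i$.*

The requirement $Y\subseteq\mathrm{LND}(X)$ matters. Without it, an approximation of the whole Pareto set would qualify, including all its unfair vectors.

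An agentwise $(1+\varepsilon)$-covering is an $\varepsilon$-covering. The converse fails, even for coverings of minimum size that consist of L-optimal vectors.

**Example 1** *Take one state and two actions, with value vectors $a=(Q,\dots,Q)$ and $b=(nQ,1,\dots,1)$, where $Q>\max(1,1/\varepsilon)$. Along the segment from $a$ to $b$, the minimum falls and the total rises, so the whole segment is L-optimal. Each of its points satisfies $L_k\le k(Q+1)$, so $\{a\}$ is an $\varepsilon$-covering. Yet agent 1 receives $n$ times more in $b$ than in $a$.*

Small agentwise $(1+\varepsilon)$-coverings do exist for fixed $n$. As in [12], divide $[1,K]^n$ into cells of ratio $1+\varepsilon$, and keep one L-optimal vector from each cell that contains one.

At the other extreme, the maximizer $z$ of $\sum_i\ln z_i$ over $X$ is L-optimal. It satisfies the proportional fairness inequality $\sum_ix_i/z_i\le n$ for all $x\in X$ [6]. Thus $\{z\}$ is an agentwise $n$-covering.

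### 3.2 A PROCEDURE WITH FACTOR $n-1+\varepsilon$

If one ratio $x_i/z_i$ in that inequality exceeds $n-1$, then all the others are below 1. Proposition 3 then supplies a component $L_k$ on which $z$ is worse than $x$. We raise this component in small steps, keeping the inequality approximately valid, until the large ratio falls to about $n-1$. As we do not know $x$, we do this for every $k$.

To use only linear programs, we replace the logarithm by a piecewise linear function. We may assume that $1/\varepsilon$ is a positive integer. Set
$$s=\frac{\varepsilon}{4n},\qquad\delta=\frac{s^2}{32},\qquad q=1+\delta,$$
and let $M$ be the least positive integer with $q^M\ge K$.

Let $\varphi$ interpolate linearly between the values $\varphi(q^m)=m\delta$, for $m\ge0$. Its slope on $[q^m,q^{m+1}]$ is $q^{-m}$. So $\varphi$ is concave and increasing, and its one-sided slopes at a point $a$ lie in $[1/a,q/a]$. With $c=\delta/\ln q\ge1$, we also have
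$$c\ln a-\delta\le\varphi(a)\le c\ln a\qquad(a\ge1).\tag{1}$$

Put $\Phi(y)=\sum_i\varphi(y_i)$. The procedure has two steps.

1. Compute $z^0$, a lexicographic maximizer of $(\Phi,\Lambda)$ over $X$. Set $z^{k,0}=z^0$ for all $k$.
2. For $1\le k\le n$ and $1\le m\le nM$, compute $z^{k,m}$, a lexicographic maximizer of $(L_k,\Phi,\Lambda)$ over
$$X_m=\{y\in X:\Phi(y)\ge\Phi(z^0)-m\delta\}.$$

The output $Y$ consists of all these vectors. Since $0\le\Phi\le nM\delta$ on $X$, we have $X_{nM}=X$. Thus $z^{k,nM}$ maximizes $L_k$ over $X$.

**Proposition 4** *Let $z=z^{k,m}$.*

*(a) The vector $z$ is L-optimal.*

*(b) If $x\in X$, and either $m=0$ or $L_k(x)\ge L_k(z)$, then $\sum_jx_j/z_j\le qn$.*

*(c) If $z'=z^{k,m+1}$, then $z_j/z'_j$ and $z'_j/z_j$ are at most $1+s$ for all $j$.*

*Proof:* (a) A vector of $X$ that L-dominates $z$ would be feasible for the program defining $z$, and lexicographically better.

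(b) Let $C=X$ if $m=0$, and $C=\{y\in X:L_k(y)\ge L_k(z)\}$ otherwise. The set $C$ is convex. The vector $z$ maximizes $\Phi$ over $C$, because a point of $C$ with larger $\Phi$ would again be feasible and lexicographically better.

The derivative of $\Phi$ at $z$ in the direction $x-z$ is therefore nonpositive. It equals $\sum_jg_j(x_j-z_j)$, for one-sided slopes $g_j\in[1/z_j,q/z_j]$. Hence
$$\sum_jx_j/z_j\le\sum_jg_jx_j\le\sum_jg_jz_j\le qn.$$

(c) Since $z\in X_{m+1}$, we have $L_k(z')\ge L_k(z)$, and so $z'\in C$.

We claim that $\Phi(z')\ge\Phi(z)-\delta$. This is immediate if $\Phi(z)=\Phi(z^0)-m\delta$. Otherwise $m\ge1$ and the constraint defining $X_m$ is slack at $z$. Then $z$ is a local maximizer of the concave function $L_k$ over $X$, hence a global one. So $L_k(z')=L_k(z)$, and the lexicographic rule gives $\Phi(z')\ge\Phi(z)$.

The midpoint of $z$ and $z'$ lies in $C$, so
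$$\Phi\Big(\frac{z+z'}2\Big)-\frac{\Phi(z)+\Phi(z')}2\le\frac{\Phi(z)-\Phi(z')}2\le\frac\delta2 .$$
The left side is a sum of nonnegative terms, one for each agent. Each term is thus at most $\delta/2$, and (1) gives
$$\ln\frac{z_j+z'_j}{2\sqrt{z_jz'_j}}\le\frac{3\delta}2 .$$
Let $R\ge1$ be the larger of the two ratios in (c). Then
$$\frac{(R-1)^2}{R}\le4(e^{3\delta}-1)\le16\delta=\frac{s^2}2 .$$
The left side increases with $R$ and exceeds $s^2/2$ at $R=1+s$. Hence $R\le1+s$. □

**Theorem 1** *For any MOMDP with positive rewards and $n\ge2$ agents, an agentwise $(n-1+\varepsilon)$-covering, with a randomized policy for each member, can be computed in time polynomial in the input size and $1/\varepsilon$. The number $n$ need not be fixed.*

*Proof:* Lower bounds on $L_k$ can be written as linear constraints, using $L_k(y)=\max_t\big(kt-\sum_i\max(t-y_i,0)\big)$ [11]. On $[1,K]$, the function $\varphi$ is the minimum of $M=O(1+\delta^{-1}\log K)$ affine functions of polynomial bit size. So each of the at most $n^2M+1$ output vectors requires at most three linear programs of polynomial size. All outputs are L-optimal by Proposition 4(a).

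Let $x\in\mathrm{LND}(X)$ and $\alpha=n-1+\varepsilon/2$. If $x\le\alpha z^0$ componentwise, we are done. Otherwise choose $i$ with $x_i>\alpha z^0_i$. Take $k$ from Proposition 3, and abbreviate $z^{k,m}$ to $z^m$.

Let $m^*$ be the first index with $L_k(z^{m^*})\ge L_k(x)$. It exists because $z^{nM}$ maximizes $L_k$. For all $m\le m^*$,
$$\sum_jx_j/z^m_j\le(1+s)qn\le(1+2s)n=\alpha+1.\tag{2}$$
For $m=0$ and for $m<m^*$, this follows from Proposition 4(b). For $m=m^*>0$, apply (b) at $m^*-1$ and then (c).

If $x_i/z^{m^*}_i>\alpha$, then (2) gives $z^{m^*}_j>x_j$ for all $j\ne i$, contrary to Proposition 3. So there is a first index $m\le m^*$ with $x_i/z^m_i\le\alpha$, and $m\ge1$ by the choice of $i$. By Proposition 4(c),
$$\frac{x_i}{z^m_i}\ge\frac{x_i}{(1+s)z^{m-1}_i}>\frac{\alpha}{1+s}\ge\alpha-\frac\varepsilon4 .$$
By (2), every other ratio $x_j/z^m_j$ is at most $1+\varepsilon/4\le\alpha$. Thus $x\le\alpha z^m$. □

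## 4 A MATCHING LOWER BOUND

### 4.1 CIRCUITS INSIDE AN MOMDP

The best reward that a given agent obtains in the Lorenz set is the value of an optimization problem over an efficient set, in the sense of [2]. To show that this value is hard to estimate, we let the richest agent's weight encode a truth assignment.

The ingredients have precedents. Parametric linear programs can have exponentially many breakpoints [10]. Circuits have been simulated in linear programs and MDPs to study pivoting rules [1, 4]. One continuous upper-level variable is enough to make bilevel linear programming hard [15]. The construction below is self-contained.

A *circuit* has inputs $1$ and $t$, and gates $f+g$, $f-g$ and $|f|$. Each gate computes a function of $t\in\mathbb R$.

**Proposition 5** *Given a circuit, a discount factor and rational vectors $u,v$, one can build in polynomial time a set of states, closed under transitions, with the following properties.*

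*(a) Each state has at most two actions, and all probabilities lie in $\{0,\frac12,1\}$.*

*(b) A trajectory collects at most one nonzero reward, which is $u$ or $v$.*

*(c) Each gate $g$ has two states $g^+$ and $g^-$. For every $w$ with $w\cdot u>0$, the difference $V_w(g^+)-V_w(g^-)$ is a positive multiple of $g(t)$, where $t=(w\cdot v)/(w\cdot u)$.*

*Proof:* Let $o$ be an absorbing state with zero reward. The input $1$ has a plus state that pays $u$ and moves to $o$, and its minus state is $o$. The input $t$ is treated in the same way with $v$. The pair $(o,o)$ represents the function $0$ at every depth. By inserting gates $f+0$, we arrange that gates at depth $\ell$ read only from depth $\ell-1$.

All remaining states pay zero. Their transitions are as follows.

- For $f+g$, the plus state moves to $f^+$ or $g^+$, and the minus state to $f^-$ or $g^-$, with equal probabilities.
- For $f-g$, exchange the roles of $g^+$ and $g^-$.
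- For $|f|$, the plus state has two actions, leading to $f^+$ and to $f^-$. The minus state moves to $f^+$ or $f^-$ with equal probabilities.

Since $\max(a,b)-(a+b)/2=|a-b|/2$, induction shows that a gate $g$ at depth $\ell$ satisfies
$$V_w(g^+)-V_w(g^-)=(\gamma/2)^\ell\,(w\cdot u)\,g(t).\qquad\square$$

We apply this to the iterates of the tent map,
$$h_0=2t-1,\qquad h_{j+1}=2|h_j|-1 .$$

**Proposition 6** *Let $I=[a2^{-J},(a+1)2^{-J}]\subseteq[0,1]$, with $a$ an integer. For every $N$, the vector $(h_J(t),\dots,h_{J+N-1}(t))$ takes all $2^N$ patterns of nonzero signs as $t$ ranges over the interior of $I$.*

*Proof:* By induction, $h_j$ maps each dyadic subinterval of $[0,1]$ of length $2^{-j}$ affinely onto $[-1,1]$. It is therefore positive on one open half of that subinterval and negative on the other. Starting from $I$, choose the appropriate half $N$ times. □

### 4.2 HARDNESS BELOW $n-1$

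**Theorem 2** *Fix $n\ge3$, a rational $\gamma\in(0,1)$ and $1\le\alpha<n-1$. There is a constant $c>0$ for which it is NP-hard to distinguish between the following cases:*

- *every $x\in\mathrm{LND}(X)$ has $x_1\le c$;*
- *some $x\in\mathrm{LND}(X)$ has $x_1>\alpha c$.*

*This holds for MOMDPs with at most two actions per state, probabilities in $\{0,\frac12,1\}$, and positive rewards from a fixed finite set. Consequently, unless P = NP, no polynomial-time algorithm computes an agentwise $\alpha$-covering.*

*Proof:* We reduce from satisfiability. Take a CNF formula with variables numbered $0,\dots,N-1$. Replace variable $j$ by $h_j$ and its negation by $-h_j$. Replace each disjunction by $f+f'+|f-f'|=2\max(f,f')$, and each conjunction by $f+f'-|f-f'|=2\min(f,f')$. Let $g$ be the output gate.

If $g(t)>0$ for some real $t$, then setting variable $j$ to true exactly when $h_j(t)>0$ satisfies the formula. Conversely, if the formula is satisfiable, Proposition 6 gives a $t\in(0,1)$ with $g(t)>0$.

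Fix a rational $\theta\in(0,1)$ with $\alpha(1+2\theta)<n-1$. Apply Proposition 5 with
$$u=\tfrac{\theta}{n-1}(1,\dots,1,0),\qquad v=\theta e_n .$$
Add an initial state with two actions:

- *favor* pays $(n-1,0,\dots,0,n)$ and moves to $g^+$;
- *share* pays $(1,1,\dots,1,n)$ and moves to $g^-$.

The circuit contributes between $0$ and $\theta$ to each agent's value, and it contributes equally to agents $1,\dots,n-1$. In particular, agent $n$ is strictly the richest under every policy.

*Suppose the formula is satisfiable.* Choose $t\in(0,1)$ with $g(t)>0$, and let $w=(1,\dots,1,t)$. Then $(w\cdot v)/(w\cdot u)=t$, so $V_w(g^+)>V_w(g^-)$. The two initial rewards have the same weighted sum. Hence every maximizer of $w\cdot x$ plays *favor* with probability one. By Proposition 2, one of these maximizers is L-optimal, and it has $x_1\ge n-1$.

*Suppose the formula is unsatisfiable.* Let $x$ be L-optimal, and assume that its policy plays *favor* with positive probability. Then $x_1>x_j$ for $2\le j\le n-1$. The weights of Proposition 1 thus satisfy $w_1<w_j$ for these $j$. As $n\ge3$, the weighted reward of *favor* minus that of *share* is
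$$\sum_{j=2}^{n-1}(w_1-w_j)<0 .$$
Moreover $V_w(g^+)\le V_w(g^-)$, because $g\le0$ everywhere. So *favor* is not optimal for $w$, a contradiction. The policy therefore plays *share*, and $x_1=\dots=x_{n-1}\le1+\theta$.

Finally, add $(1-\gamma)\theta$ to every reward component. This makes rewards positive and adds $\theta\mathbf 1$ to every value vector. The claim follows with $c=1+2\theta$. An agentwise $\alpha$-covering contains a vector with $y_1>c$ exactly when the formula is satisfiable. □

The obstacle remains if the listed vectors need only be close to the Lorenz set. Suppose that each listed vector must be at most $\beta$ times some L-optimal vector, componentwise. Theorem 2, applied to the factor $\alpha\beta$, shows that covering within $\alpha$ is still NP-hard when $\alpha\beta<n-1$.

## 5 RANKINGS OF THE AGENTS

A vector with distinct components ranks the agents from poorest to richest. We say that a ranking *occurs* if it is the ranking of some L-optimal vector.

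For $n=3$, the instance of Theorem 2 has an L-optimal vector with $x_2<x_1<x_3$ exactly when the formula is satisfiable. Deciding whether a given ranking occurs is thus NP-hard for three agents. We now determine how many rankings can occur.

If only deterministic policies were allowed, all $n!$ rankings could occur: take one state whose actions pay all permutations of $(1,\dots,n)$. Randomization rules out half of them.

**Proposition 7** *A ranking and its reverse cannot both occur in $\mathrm{LND}(X)$.*

*Proof:* Suppose that L-optimal vectors $x$ and $y$ have opposite rankings. We may assume that $L_n(y)\ge L_n(x)$ and $x_1<\dots<x_n$. The weights $w$ of Proposition 1 for $x$ are then strictly decreasing, and so is $d=y-x$. Hence
$$n\,w\cdot d=\Big(\sum_iw_i\Big)\Big(\sum_id_i\Big)+\sum_{i<j}(w_i-w_j)(d_i-d_j)>0,$$
which contradicts the choice of $w$. □

**Theorem 3** *In any MOMDP with $n\ge2$ agents and randomized policies, at most $n!/2$ rankings occur. Conversely, fix a rational $\gamma\in(0,1)$. For all $n\ge2$ and $\varepsilon\in(0,1]$, there is an MOMDP of size polynomial in $n$ and $\log(1/\varepsilon)$, with reward components in $[1,3]$, in which:*

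*(a) $n!/2$ rankings occur, each at an L-optimal vector whose components differ pairwise by at least $\gamma/(4n^5)$;*

*(b) a single vector is an $\varepsilon$-covering of the Lorenz set.*

*Proof:* The upper bound is Proposition 7. For $n=2$, one state with one action paying $(1,2)$ suffices. Let $n\ge3$. We realize every ranking in which the poorest agent has a smaller index than the richest. There are $n!/2$ such rankings. We allow negative rewards at first and rescale at the end.

**Target vectors.** Let $\rho$ and $t_*$ be the largest powers of $1/2$ with $\rho\le1/(20n^3)$ and $t_*\le\varepsilon$. Put $t_\tau=t_*\rho^{\,n+1-\tau}$ for $2\le\tau\le n+1$. For $2\le\tau\le n$, define
$$\ell_\tau=4n(n+1-\tau),\qquad U_\tau=n\ell_\tau+n+t_\tau,\qquad b^\tau=\ell_\tau\mathbf 1+ne_\tau-U_\tau e_1 .$$
Note that $\ell_\tau+n\le4n^2$ and $U_\tau\le4n^3$.

Branch $\tau$ will produce the rankings whose richest agent is $\tau$. It has $N_\tau$ *switches*, where $1\le N_\tau\le n^2$. Each switch offers two options:

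- for each pair $\{i,j\}$ of agents other than $\tau$, the options are $e_i-e_j$ and $e_j-e_i$;
- for each $\beta$ with $1<\beta<\tau$, the options are $U_\tau(e_1-e_\beta)$ and $0$.

Let $Z_\tau$ be the set of vectors obtained by adding to $b^\tau$ a convex combination of the two options of each switch. Every option has total zero and $\tau$-component zero. Each $z\in Z_\tau$ satisfies
$$\sum_iz_i=-t_\tau,\qquad z_\tau=\ell_\tau+n,\qquad z_i\ge\ell_\tau-n\ \ (i>\tau),\qquad z_i\ge-4n^3\ \ (\text{all }i).\tag{3}$$
Also let $b^{n+1}=-(t_*/n)\mathbf 1$ and $Z_{n+1}=\{b^{n+1}\}$. The first and last relations in (3) hold for $\tau=n+1$ too.

**The MOMDP.** Write $t_2=2^{-J}$. Apply Proposition 5 to the circuit computing $h_0,\dots,h_{J+n^2}$, with
$$u=\theta e_1,\qquad v=\theta(ne_1-\mathbf 1),\qquad\theta=t_2/(8n).$$
The initial state has actions $\tau=2,\dots,n+1$, and action $\tau$ pays $b^\tau$. Action $n+1$ moves to the absorbing state $o$. Action $\tau\le n$ moves uniformly at random to one of $N_\tau$ new states, one for each of its switches, numbered from $0$.

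Suppose switch $j$ has options $d$ and $d'$. Its state has two actions. One pays $N_\tau d/\gamma$ and moves to $h_{J+j}^+$. The other pays $N_\tau d'/\gamma$ and moves to $h_{J+j}^-$.

A policy that starts with action $\tau$ has value $z+\xi$, where $z\in Z_\tau$ and the circuit's contribution $\xi$ satisfies $\|\xi\|_1\le2n\theta=t_2/4$. Since $J=O(n\log n+\log(1/\varepsilon))$, the instance has polynomial size.

**Selecting a branch.** Fix $2\le\tau\le n$, let $t\in(t_\tau,2t_\tau)$, and put $w=\mathbf 1-te_\tau$. On $Z_\tau$ we have $w\cdot z=-t_\tau-t(\ell_\tau+n)$. We compare this with the other sets $Z_\sigma$, using (3).

- If $\sigma<\tau$, then $w\cdot z\le-t(\ell_\sigma-n)\le-t(\ell_\tau+3n)$ on $Z_\sigma$. This is lower by at least $2nt-t_\tau\ge t_\tau$.
- If $\sigma>\tau$, then $w\cdot z\le-t_\tau/\rho+4n^3t$ on $Z_\sigma$. This is lower by at least $t_\tau(20n^3-1-8n^2-8n^3)\ge t_\tau$.

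Since $|w\cdot\xi|\le t_\tau/4$ for every policy, each maximizer of $w\cdot x$ starts with action $\tau$.

**Setting the switches.** Every option of branch $\tau$ has weighted sum zero, and $(w\cdot v)/(w\cdot u)=t$. So whenever $h_{J+j}(t)\ne0$, its sign determines the optimal action at switch $j$. Apply Proposition 6 to the dyadic interval $[t_\tau,t_\tau+t_2]\subseteq[t_\tau,2t_\tau]$. It shows that any prescribed setting of the switches is forced by some $t\in(t_\tau,2t_\tau)$.

Now take a ranking with richest agent $\tau$ and poorest agent $\beta<\tau$. Set each pair switch in favor of the higher-ranked agent. Select $U_\tau(e_1-e_\beta)$ if $\beta>1$, and select $0$ at all other switches of the second kind.

In the resulting vector $z$, the agent in position $k$ from the bottom receives $\ell_\tau+2k-n$, except that the poorest agent receives $U_\tau$ less. Consecutive agents thus differ by at least $2$ in $z$, and by at least $1$ in $z+\xi$. Every maximizer for the corresponding $w$ therefore has the prescribed ranking. By Proposition 2, one of them is L-optimal.

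**Rescaling.** All reward components have absolute value at most $R=4n^5/\gamma$. Add $2R$ to each of them and then divide by $R$. The new components lie in $[1,3]$, and (a) follows.

For (b), note that before the shift every value vector has negative total, because $\|\xi\|_1<t_2$. After the shift and before the division, every value vector therefore has $L_k\le kC$, where $C=2R/(1-\gamma)\ge2$. Action $n+1$ gives each agent $C-t_*/n\ge C/(1+\varepsilon)$. Its value vector alone is an $\varepsilon$-covering, and division by $R$ preserves this. □

## 6 CONCLUSION

For randomized policies and positive rewards, the approximation scheme of [13] has an agent-by-agent counterpart when there are two agents. From three agents on, it has none unless P = NP. The threshold is then $n-1$, just one less than the factor that the Nash policy achieves alone. Moreover, an anonymous covering can consist of one policy while the Lorenz set contains $n!/2$ rankings, the largest number possible.

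Two questions remain. We do not know whether the factor $n-1$ itself, without $\varepsilon$, is achievable in polynomial time for $n\ge3$. Also, our constructions use vectors that are L-optimal by exponentially small margins. They do not settle what factor is achievable if one only has to cover vectors whose trade-off rates between Lorenz components are polynomially bounded.
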